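# SOLVABILITY OF THE NONSYMMETRIC RICCATI EQUATION IS NP-COMPLETE OVER ℂ AND ℚ

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a nonsymmetric algebraic Riccati equation has a solution if its coefficients need not form an M-matrix. For rational coefficients the question is NP-complete over $\mathbb C$ and $\mathbb Q$, and NP-hard over $\mathbb R$. It stays NP-hard when a positive supersolution is given and the usual sign conditions fail in a single entry. Hardness extends to monic quadratic matrix equations, to symmetric equations with an indefinite quadratic term, and to the existence of open-loop Nash equilibria in feedback form. Elementary divisors of degree three suffice for hardness. When all degrees are at most two, we give a rank criterion which decides complex solvability in randomized polynomial time.

**MSC:** 15A24, 65F45, 68Q17, 91A23.

**keywords:** Riccati equation, M-matrix, nonnegative solution, NP-completeness, Nash game, matroid parity.

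## 1 Introduction

Nonsymmetric algebraic Riccati equations occur in Markov models, transport theory and differential games [5, 8]. We write them as

$$\mathcal R(X):=XCX-XD-AX+B=0, \tag{1}$$

where $X$ and $B$ are $m\times n$, $A$ is $m\times m$, $D$ is $n\times n$ and $C$ is $n\times m$. Two matrices of order $N=m+n$ are attached to (1):

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}.$$

If $K$ is a nonsingular M-matrix, then (1) has a minimal nonnegative solution [13]. The same is true under the hypotheses

$$A,\ D\ \text{nonsingular M-matrices},\qquad B,C\ge0,\qquad \mathcal R(\hat X)\le0\ \text{ for some }\hat X\ge0, \tag{2}$$

see Guo and Laub [14] and Guo [13]. Bai, Guo and Xu [2] compute the minimal solution by an alternating iteration. Ivanov and Baeva [16] analyse a variant by means of a supersolution $\hat X$, and they name open-loop Nash games [1] and game theoretic Riccati equations as motivation. The equations of a general game need not satisfy (2). This raises the question of how far the existence theory can be extended.

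The classical description identifies solutions with certain invariant subspaces of $H$ [5, 8, 19]. There may be exponentially or infinitely many subspaces to examine. Effective answers are known in special cases:

- A complex solution exists if $H$ is diagonalizable.
- The equation $X^2=B$ is decided by the Jordan form of $B$ [6].
- The equation $X^2+PX+Q=0$, studied in [11, 15], has a complex solution if its elementary divisors have degree at most two, by a theorem of Krupnik [18].

Bausch and Cubitt [4] proved that the existence of stochastic or nonnegative square roots is NP-hard. There the difficulty comes from the constraints on $X$. Bart and Kroon [3] connected a related factorization problem with job scheduling. We know of no earlier determination of the complexity of (1) itself.

We show that, unless P = NP, no necessary and sufficient condition for solvability can be checked in polynomial time. For rational coefficients our results are as follows.

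1. Solvability is NP-hard over every subfield of $\mathbb C$, also in a form which tolerates small residuals (Theorem 1).
2. Over $\mathbb C$ and $\mathbb Q$ it is NP-complete (Theorem 2). For comparison, Koiran's bound for general complex polynomial systems is the class AM, under the generalized Riemann hypothesis [17]. Over $\mathbb R$ we prove membership in NP only when $H$ has real spectrum.
3. Hardness persists for monic quadratic equations and for symmetric equations with an indefinite quadratic term (Theorem 3). It also persists when (2) fails in only one entry of $C$ (Theorem 4).
4. It is NP-hard to decide whether a two-player game on a stable positive system, with positive definite weights, has an open-loop Nash equilibrium in feedback form (Theorem 5).
5. The instances of Theorem 1 have elementary divisors of degree three. For degree at most two there is a rank criterion, with efficient algorithms (Theorems 6 and 7). Here we use the Pfaffian method of Lovász [20].

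Inequalities between matrices are entrywise. The symbols $\|\cdot\|$, $\mathbf 1$ and $\oplus$ denote the spectral norm, a vector of ones and the direct sum. We put $u\wedge v=uv^T-vu^T$, and $\mathbb F$ is a subfield of $\mathbb C$. A matrix is Hurwitz if its eigenvalues have negative real parts. A matrix with nonpositive off-diagonal entries and positive row sums is a nonsingular M-matrix. Rational inputs are written in binary.

## 2 Reductions and properties

Let $J$ be an $N\times N$ matrix and $E$ an $n\times N$ matrix of rank $n$. A *section* of $(J,E)$ is a $J$-invariant subspace of $\mathbb F^N$ which $E$ maps bijectively onto $\mathbb F^n$. Equivalently, it is an invariant complement of $\ker E$. The first lemma is standard.

**Lemma 1** *(i) Let $T$ be invertible, with first $n$ rows $E$, and let $H=TJT^{-1}$, all over $\mathbb F$. Then $X\mapsto T^{-1}\operatorname{range}\binom IX$ is a bijection from the solutions of (1) over $\mathbb F$ to the sections of $(J,E)$.*

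*(ii) If $J_1$ and $J_2$ have disjoint spectra, the sections of $(J_1\oplus J_2,E_1\oplus E_2)$ are the direct sums of sections of the two pairs. Thus a direct sum of two equations (1), whose matrices $H$ have disjoint spectra, has only block diagonal solutions.*

**Proof.** The complements of $\ker(I\ \ 0)$ are the graphs $\operatorname{range}\binom IX$. A graph is $H$-invariant exactly when

$$\mathcal R(X)=(-X\ \ I)\,H\binom IX \tag{3}$$

vanishes. For (ii), the projections onto the two summands are polynomials in $J_1\oplus J_2$, so every invariant subspace splits. ∎

A *selection problem* consists of items $1,\dots,r$, three partitions $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of the items, and an integer demand $1\le d_p\le|p|$ for each part $p$. We require the three partitions to have the same total demand. A *selection* is a set containing exactly $d_p$ items of every part $p$.

We attach a pair $(J,E)$ to these data. Let $N=3r$, with basis vectors $e_{ji}$ for $1\le j\le r$ and $1\le i\le3$. For an integer $L\ge2$ put

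$$J=L\Lambda+J_0,\qquad \Lambda e_{ji}=j\,e_{ji},\qquad J_0e_{ji}=e_{j,i-1},\qquad e_{j0}=0. \tag{4}$$

The target space of $E$ has one summand $\mathbb F^{d_p}$ for each part $p$ of each partition. If $j\in p\in\mathcal P_i$, let

$$Ee_{ji}=(1,j^2,j^4,\dots,j^{2d_p-2})^T\quad\text{in the summand of }p. \tag{5}$$

By the Vandermonde formula, any $d_p$ of the vectors in this summand are independent. In particular, $E$ has full row rank.

**Lemma 2** *The sections of the pair (4)–(5) are exactly the spaces $\operatorname{span}\{e_{j1},e_{j2},e_{j3}:j\in\mathcal I\}$, where $\mathcal I$ is a selection.*

**Proof.** The matrix $J$ has one Jordan block for each of the distinct eigenvalues $Lj$. Its invariant subspaces are therefore

$$\operatorname{span}\{e_{ji}:i\le k_j\},\qquad 0\le k_j\le3 .$$

Such a space is a section exactly when every $p\in\mathcal P_i$ contains precisely $d_p$ items with $k_j\ge i$. Summing over $\mathcal P_1$ and over $\mathcal P_3$ gives

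$$\#\{j:k_j\ge1\}=\#\{j:k_j=3\}.$$

Hence every $k_j$ is $0$ or $3$, and the assertion follows. ∎

In *three-dimensional matching* we are given three disjoint sets of $q$ elements and a family of triples, each with one element from each set. A perfect matching is a subfamily covering every element once. Deciding its existence is NP-complete, even if no element lies in more than three triples [10, SP1].

We may assume that every element lies in exactly three triples, by a device of Gonzalez [12]. The three sets lack the same number of occurrences. While this number is positive, choose deficient elements $a,b,c$, one from each set. Add new elements $a',b',c'$ and the triples

$$(a,b',c'),\quad(a',b,c'),\quad(a',b',c),\quad(a',b',c').$$

Any two of these triples meet, so a perfect matching must use the last one and none of the others. The answer is unchanged. We call the resulting instances *regular*.

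**Theorem 1** *There is an absolute constant $c>0$ for which it is NP-hard to distinguish the following cases:*

*(a) equation (1) has a solution with entries in $\{0,1\}$ and $\|X\|\le1$;*

*(b) every complex $m\times n$ matrix $X$ satisfies*

$$\|\mathcal R(X)\|\ge c\,N^{-6}(1+\|X\|)^{-3}. \tag{6}$$

*This holds for integer matrices $H$ with entries of size $O(N)$, integer eigenvalues, and all Jordan blocks of order three.*

**Proof.** Take a regular matching instance. The items are its triples, and $\mathcal P_i$ groups them by their $i$-th element. All demands equal one, so the selections are the perfect matchings. Let $L=2$.

After reordering the basis we have $E=(I\ \ I\ \ I)$. Put

$$T=\begin{pmatrix}I&I&I\\0&I&0\\0&0&I\end{pmatrix},\qquad H=TJT^{-1}.$$

Both $T$ and $T^{-1}$ are integer matrices of norm less than $3$. Thus $H$ has the stated form.

A perfect matching gives a section spanned by basis vectors, one for each element. The nonzero columns of the corresponding $X$ are distinct coordinate vectors. This is case (a).

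Suppose now that there is no perfect matching, and let $X$ be arbitrary. It solves (1) with $B-\mathcal R(X)$ in place of $B$. Hence $U=T^{-1}\operatorname{range}\binom IX$ is invariant under a matrix $J'$ with

$$\delta:=\|J'-J\|\le9\|\mathcal R(X)\|.$$

We may assume $\delta\le c_0N^{-6}$ for a small absolute constant $c_0$, since otherwise (6) holds.

If $z$ is at distance $d>0$ from the spectrum of $J$, then $\|(zI-J)^{-1}\|\le d^{-1}+d^{-2}+d^{-3}$. So every eigenvalue of $J'$ is within $(3\delta)^{1/3}<1/2$ of some $2j$. The same holds along the segment from $J$ to $J'$. Hence exactly three eigenvalues lie near each $2j$, and accordingly $U=\bigoplus U_j$, with $U_j$ invariant under $J'$ and $k_j:=\dim U_j\le3$.

Let $u\in U_j$ be a unit vector. The Cayley–Hamilton theorem gives $\prod_{i=1}^{k_j}(J'-\mu_iI)u=0$, where the $\mu_i$ are the eigenvalues on $U_j$. Each factor has norm $O(N)$ and differs from $J-2jI$ by $O(\delta^{1/3})$. Therefore

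$$\|(J-2jI)^{k_j}u\|\le\eta:=c_1N^2\delta^{1/3}$$

with an absolute constant $c_1$. We choose $c_0$ so that $\eta\le1/5$.

The nonzero singular values of $(J-2jI)^{k_j}$ are at least one. Its kernel is $V_j=\operatorname{span}\{e_{ji}:i\le k_j\}$. So every unit vector of $U_j$ is within $\eta$ of $V_j$. The dimensions agree, so every unit vector of $V_j$ is also within $\eta$ of $U_j$.

The space $\bigoplus V_j$ has dimension $n$, and by Lemma 2 it is not a section. Hence two of its basis vectors have the same image under $E$. Their difference $w$ satisfies $Ew=0$ and $\|w\|=\sqrt2$, and some $u\in U$ has $\|u-w\|\le2\eta$. Write $Tu=\binom y{Xy}$. Then $\|y\|=\|E(u-w)\|\le4\eta$, and

$$1\le\|u\|\le3(1+\|X\|)\|y\|\le12(1+\|X\|)\,\eta .$$

Cubing this inequality gives (6). ∎

The difficulty does not disappear when the eigenvalues are made simple.

**Corollary 1** *Consider rational $H$ with simple rational eigenvalues. Then (1) always has a rational solution, but it is NP-hard to approximate the least norm of a solution within the factor $2^N$.*

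**Proof.** Among $N$ independent rational eigenvectors there are $n$ with independent images under $(I\ \ 0)$. They span a section.

In the preceding construction, add $\theta\operatorname{diag}(0,1,2)$ to each Jordan block, for a small rational $\theta>0$. In case (a) the same solution survives. In case (b), formula (3) shows that a solution of the new equation has residual at most $18\theta(1+\|X\|)^2$ in the old one. By (6),

$$(1+\|X\|)^5\ge \frac{c}{18\,\theta N^6}.$$

A number $\theta$ with $O(N)$ bits forces $\|X\|>2^N$. ∎

**Theorem 2** *For rational coefficients, solvability of (1) over $\mathbb C$ and over $\mathbb Q$ is NP-complete. Solvability over $\mathbb R$ is NP-hard, and it is NP-complete for equations whose matrix $H$ has real spectrum.*

**Proof.** Hardness follows from Theorem 1. For membership in NP, clear denominators so that $H$ is an integer matrix, and put $E=(I\ \ 0)$.

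Let $g_1,\dots,g_s$ be monic polynomials whose degrees sum to $n$. For $u_i\in\ker g_i(H)$ define

$$\Delta(u_1,\dots,u_s)=\det\big(EH^lu_i:\ 1\le i\le s,\ 0\le l<\deg g_i\big).$$

The vectors $H^lu_i$ span an invariant subspace, which is a section if $\Delta\ne0$. Conversely, a section is a direct sum of primary cyclic subspaces. It therefore yields $\Delta\neq0$ for some $g_i$ which are powers of irreducible polynomials and divide the characteristic polynomial of $H$.

Fix these $g_i$ and any bases of the kernels. Then $\Delta$ is a nonzero polynomial of degree $n$ in the coordinates of the $u_i$. So it is nonzero at a point with all coordinates in $\{0,\dots,n\}$.

*Over $\mathbb Q$,* the $g_i$ have integer coefficients of polynomial bit length, and the kernels have integer bases of polynomial bit length. We obtain a rational solution of polynomial bit length, which is a certificate.

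*Over $\mathbb C$,* we have $g_i=(t-\lambda_i)^{k_i}$. By Cramer's rule, $\ker g_i(H)$ has a basis whose entries are zero or signed minors of $(H-\lambda_iI)^{k_i}$. So we may take $u_i=w_i(\lambda_i)$, where $w_i\in\mathbb Z[t]^N$ has polynomial degree and bit length. If $f_i$ is the minimal polynomial of $\lambda_i$, then

$$(H-tI)^{k_i}w_i(t)\equiv0\pmod{f_i(t)}. \tag{7}$$

The value of $\Delta$ is a nonzero algebraic integer, so one of its Galois conjugates has modulus at least one. Apply the corresponding automorphism to all the $\lambda_i$. They remain roots of the $f_i$, and now $|\Delta|\ge1$.

The certificate lists $k_i,f_i,w_i$ and one root of each $f_i$. The verifier checks (7) and $\sum k_i=n$ exactly. Roots of integer polynomials can be approximated in time polynomial in the input length and the number of digits [21]. Polynomially many digits determine $\Delta$ within $1/4$. The certificate specifies each root by its position in the computed list. The verifier accepts if the computed modulus of $\Delta$ is at least $1/2$. The certificate constructed above is accepted, and any accepted certificate has $\Delta\ne0$ and gives a section.

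Finally, if the spectrum is real, the kernels have real bases. The choice of integer coordinates then turns complex solvability into real solvability. ∎

**Theorem 3** *(i) For rational $P,Q$, it is NP-hard to distinguish whether*

$$Y^2+PY+Q=0 \tag{8}$$

*has a rational solution or has no complex solution, even if all elementary divisors of $t^2I+tP+Q$ have degree three.*

*(ii) Let $G=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. For rational $\mathcal A$ and $\mathcal Q=\mathcal Q^T$, it is NP-hard to distinguish whether*

$$ZGZ+\mathcal A^TZ+Z\mathcal A+\mathcal Q=0 \tag{9}$$

*has a rational symmetric solution or has no complex solution.*

**Proof.** (i) Take a regular matching instance. Introduce a Boolean variable for each triple and one further variable $z$. Each element gives a clause of four variables: its three triples and $z$. We ask for exactly two true variables in every clause. Negating all variables preserves this property, so we may take $z$ true. Hence such an assignment exists exactly when there is a perfect matching.

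For a variable $x$ with $s$ occurrences create items $x_1,\bar x_1,\dots,x_s,\bar x_s$. Define the partitions as follows:

- $\mathcal P_1$ consists of the pairs $\{x_i,\bar x_i\}$;
- $\mathcal P_2$ consists of the pairs $\{\bar x_i,x_{i+1}\}$, with indices modulo $s$;
- $\mathcal P_3$ has two parts for each clause, its four unbarred items and its four barred items.

Each demand is half the size of the part. The first two partitions force a selection to contain either all the $x_i$ and no $\bar x_i$, or the reverse. So selections correspond to the required assignments.

Here $N=2n$. Up to permutations, $\binom E{E\Lambda}$ is a direct sum of Vandermonde matrices $(j^l)$ with $j\in p$ and $0\le l<2d_p$. Hence $\det\binom E{E(\Lambda+tJ_0)}$ is a nonzero polynomial in $t$ of degree at most $n$. Trying $L=2,\dots,n+2$, we find a value for which $T=\binom E{EJ}$ is invertible. Then

$$TJT^{-1}=\begin{pmatrix}0&I\\-Q&-P\end{pmatrix}$$

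defines $P$ and $Q$. The invariant graphs of this matrix are the solutions of (8), and Lemmas 1 and 2 give (i).

We record two facts about these instances. First, the roots of $\det(t^2I+tP+Q)$ are the integers $Lj\ge2$. If (8) is written as (1) with $C=I$, the eigenvalues of $H$ are their negatives. Second, each solution equals $E_*J_*E_*^{-1}$, where the star denotes restriction to a section. Up to permutations, $E_*$ is block diagonal with integer blocks of order at most two and entries at most $r^2$. Thus

$$\|Y\|\le4r^4(Lr+1). \tag{10}$$

(ii) Put $\mathcal A=0\oplus P^T$ and $\mathcal Q=\begin{pmatrix}0&Q^T\\Q&0\end{pmatrix}$. A solution $Y$ of (8) gives the solution $Z=\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}$ of (9). Conversely, if $Z$ solves (9), then $X=GZ$ solves

$$X^2+(P\oplus0)X+X(0\oplus P^T)+(Q\oplus Q^T)=0 .$$

The two summands have matrices $H$ with eigenvalues $-Lj$ and $Lj$, respectively. By Lemma 1(ii), $X$ is block diagonal, and its first block solves (8). ∎

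We now return to the hypotheses (2), under which a nonnegative solution always exists.

**Theorem 4** *Fix a rational $\varepsilon>0$. Consider rational equations (1) with $m=n$ in which $A$ and $D$ are nonsingular M-matrices,*

$$B>0,\qquad C=\operatorname{diag}(1,\dots,1,-\varepsilon),$$

*and a matrix $\hat X>0$ with $\mathcal R(\hat X)<0$ is given. It is NP-hard to distinguish whether such an equation has a positive rational solution or has no complex solution.*

**Proof.** Start with an instance (8) of order $n$ from the proof of Theorem 3. The substitution $X_1=Y+\sigma I$ turns it into (1) with

$$A_1=\sigma I-P,\quad D_1=\sigma I,\quad C_1=I,\quad B_1=\sigma^2I-\sigma P+Q.$$

A translation of the unknown acts on $H$ by similarity, so the eigenvalues are still at most $-2$.

Take also the equation of order two with

$$A_2=D_2=I,\qquad C_2=\operatorname{diag}(1,-1),\qquad B_2=2\tau\mathbf 1\mathbf 1^T .$$

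Since $\mathbf 1^TC_2\mathbf 1=0$, it has the solution $X_2=\tau\mathbf 1\mathbf 1^T$. Its matrix $H$ has the eigenvalues of $I-C_2X_2$ and of $X_2C_2-I$. These are $\pm1$, because $C_2X_2$ and $X_2C_2$ are nilpotent. By Lemma 1(ii), the direct sum of the two equations is solvable exactly when (8) is.

Let $k=n+1$. Choose a rational $k\times k$ matrix $V$ whose first $n$ columns are a basis of $\mathbf 1^\perp$ and whose last column is $\mathbf 1$. The last row of $V^{-1}$ is $\mathbf 1^T/k$. Put $\Pi=\mathbf 1\mathbf 1^T/k$, and write $M^\sharp=V(M\oplus0)V^{-1}$ for $M$ of order $n$. Conjugating the direct sum by $V\oplus1$ gives

$$A=\big(\sigma I-(\sigma-1)\Pi-P^\sharp\big)\oplus1,\qquad D=\big(\sigma I-(\sigma-1)\Pi\big)\oplus1,$$

$$C=I_k\oplus(-1),\qquad B=(B_1^\sharp\oplus0)+2\tau\Omega,\qquad \Omega=\begin{pmatrix}\Pi&\mathbf 1\\\mathbf 1^T/k&1\end{pmatrix}>0 .$$

Choose $\sigma>1+k\|P^\sharp\|$. Then $A$ and $D$ have nonpositive off-diagonal entries and row sums one. They are nonsingular M-matrices.

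Next choose $\tau$ greater than $k\|B_1^\sharp\|$, and greater than $k\|(Y+\sigma I)^\sharp\|$ for all $Y$ satisfying (10). Both $\sigma$ and $\tau$ can be integers of polynomial bit length. Then $B>0$, and every solution of (8) gives the positive rational solution

$$\big((Y+\sigma I)^\sharp\oplus0\big)+\tau\Omega .$$

Moreover, $\Omega C\Omega=0$ and $A\Omega=\Omega D=\Omega$. So $\hat X=2\tau\Omega$ satisfies

$$\mathcal R(\hat X)=(B_1^\sharp\oplus0)-2\tau\Omega<0,$$

whether or not (8) is solvable.

Finally, $\Theta=I_k\oplus\varepsilon^{-1}$ commutes with $A$. Replacing $B,C,X,\hat X$ by $\Theta B,C\Theta^{-1},\Theta X,\Theta\hat X$ multiplies the residual by $\Theta$ and gives the stated $C$. ∎

The entries of $B$ in this construction are large. The theorem concerns (2), and does not assert that $K$ is close to an M-matrix.

Next we consider a game. Player $i\in\{1,2\}$ chooses $u_i\in L^2(0,\infty)$ to minimize

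$$\int_0^\infty(x^TQ_ix+u_i^Tu_i)\,dt,\qquad x=\binom{x_1}{x_2},$$

subject to

$$\dot x_i=A_0x_i+u_i,\qquad A_0=\begin{pmatrix}-I&0\\I&-I\end{pmatrix}. \tag{11}$$

The system is stable and positive, and only its dimension and the weights vary. The controls carry no sign constraint. An *open-loop Nash equilibrium in feedback form* is a real feedback $u_i=F_ix$, with a Hurwitz closed loop, whose control functions form an open-loop Nash equilibrium for every initial state. These are the equilibria described by stabilizing solutions of the Nash–Riccati equation [7].

**Theorem 5** *For rational symmetric positive definite $Q_1,Q_2$, with entries of either sign, it is NP-hard to decide whether the game (11) has an open-loop Nash equilibrium in feedback form. This holds even for games having an open-loop Nash equilibrium for every initial state.*

**Proof.** Put $\Gamma=A_0^T-A_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. We first show that it is NP-hard to decide whether

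$$\Phi^2+\Gamma\Phi=M \tag{12}$$

has a real Hurwitz solution.

Use the partitions from the proof of Theorem 1, now with all demands equal to two. The selections are the complements of perfect matchings. If $m$ is the number of parts, then $N=3m$ and $n=2m$.

The kernel of $E$ has a basis matrix $W$ with one column for each part. This column is supported on the three basis vectors belonging to the part, and all three entries are nonzero. Hence $(W\ \ \Lambda W\ \ \Lambda^2W)$ is invertible by the Vandermonde formula. As in Theorem 3, some $L\le3m+2$ makes $(W\ \ JW\ \ J^2W)$ invertible.

Replace $J$ by $J-\sigma I$. This changes neither the sections nor the invertibility. Define $Z_0,Z_1,Z_2$ by

$$J^3W+J^2WZ_2+JWZ_1+WZ_0=0.$$

The shift adds $3\sigma I$ to $Z_2$. Choose $\sigma$ so large that both $J$ and $-Z_2$ are Hurwitz. In the coordinates $Ww_0+JWw_1+J^2Ww_2$, the flow of $J$ is

$$\dot w_0=-Z_0w_2,\qquad \dot w_1=w_0-Z_1w_2,\qquad \dot w_2=w_1-Z_2w_2 . \tag{13}$$

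The sections are the invariant subspaces on which $\xi=\binom{w_1}{w_2}$ is a system of coordinates. Put

$$M=\begin{pmatrix}I-Z_1&-Z_0-(I-Z_1)Z_2\\-Z_2&Z_2^2\end{pmatrix}.$$

Differentiating (13) gives

$$\ddot\xi+\Gamma\dot\xi=M\xi. \tag{14}$$

Thus the restriction of $J$ to a real section, written in the coordinates $\xi$, is a Hurwitz solution of (12).

Conversely, let $\Phi$ be a Hurwitz solution, and put $\binom{w_1}{w_2}=e^{t\Phi}\xi_0$. By the second row of (14), the function $y=\dot w_2-w_1+Z_2w_2$ satisfies $\dot y=Z_2y$. Since $y$ decays and $-Z_2$ is Hurwitz, $y=0$. Put $w_0=\dot w_1+Z_1w_2$. The first row of (14) now gives $\dot w_0=-Z_0w_2$, so (13) holds. As $w_0$ is a fixed linear function of $\xi$, these trajectories fill a section. This proves the claim about (12).

We now define the game. Choose integers $\omega\ge3+\|M\|$ and $\nu>\|M-\mu I\|^2$, where $\mu=\omega^2/2$. Set

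$$Q_1=\begin{pmatrix}\mu I-A_0^TA_0&M-\mu I\\M^T-\mu I&\nu I\end{pmatrix},\qquad Q_2=\begin{pmatrix}\nu I&M^T-\mu I\\M-\mu I&\mu I-A_0^TA_0\end{pmatrix}.$$

Since $\|A_0\|^2<3$ and $\mu>4$, a Schur complement shows that both are positive definite. All parameters can be chosen with polynomial bit length.

Each cost is strictly convex in the player's own control. Setting its gradient to zero shows that $u_i$ is a best response exactly when

$$u_i(t)=-\int_t^\infty e^{A_0^T(s-t)}\,(Q_ix(s))_i\,ds,$$

where the last subscript denotes the $i$-th block. For smooth, exponentially decaying $x$ and $u$ this is equivalent to $\dot u_i+A_0^Tu_i=(Q_ix)_i$. Substitute $u_i=\dot x_i-A_0x_i$, and put $\xi=x_1+x_2$ and $\zeta=x_1-x_2$. The equilibrium conditions become (14) and

$$\ddot\zeta+\Gamma\dot\zeta=(\omega^2I-M)\zeta .$$

So equilibria in feedback form correspond to real Hurwitz solutions of the direct sum of (12) and

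$$\Psi^2+\Gamma\Psi=\omega^2I-M. \tag{15}$$

With $\Psi=-\omega I+Z$, equation (15) reads

$$Z=-\frac{\Gamma}{2}+\frac{Z^2+\Gamma Z+M}{2\omega}.$$

The right side maps the real unit ball into itself. Brouwer's theorem gives a solution with $\|Z\|\le1$, so $\Psi$ is Hurwitz.

A root $s$ of $\det(s^2I+s\Gamma-M)$ satisfies $|s|\le1+\|M\|$. For such $s$ we have $\|s^2I+s\Gamma+M\|<\omega^2$, so $s$ is not a characteristic root of (15). Lemma 1(ii) therefore applies. The direct sum has a real Hurwitz solution exactly when (12) has one.

In either case, (13) supplies a decaying $\xi$ with any initial value, and $e^{t\Psi}\zeta_0$ supplies $\zeta$. Hence an open-loop equilibrium exists for every initial state. ∎

We finish with the tractable case. We may assume that $n$ is even. Indeed, by Lemma 1(ii), replacing $H$ by $\lambda\oplus H$ and $n$ by $n+1$ preserves solvability when the integer $\lambda$ is not an eigenvalue of $H$.

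Let $\mathcal S$ be the $\mathbb F$-linear span of all $u\wedge v$ such that $\operatorname{span}\{u,v\}\subseteq\mathbb F^N$ is $H$-invariant.

**Theorem 6** *Let $n$ be even, let $H$ have entries in $\mathbb F$, and let all its elementary divisors over $\mathbb F$ have degree at most two. Then (1) has a solution over $\mathbb F$ if and only if some $S\in\mathcal S$ has a nonsingular leading $n\times n$ block.*

**Proof.** Put $E=(I\ \ 0)$. The minimal polynomial of $H$ on a section divides that of $H$. So a section is a direct sum of invariant lines and planes. The number of lines is even, and we group them into planes. Take a basis $u_i,v_i$ of each plane and let $S=\sum u_i\wedge v_i$. The vectors $Eu_i,Ev_i$ form a basis of $\mathbb F^n$, so $ESE^T$ is nonsingular.

Conversely, let $S=\sum t_i\,u_i\wedge v_i$, where each pair spans an invariant subspace. We use the Pfaffian expansion, as in [20]:

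$$\operatorname{Pf}(ESE^T)=\sum_{|\mathcal I|=n/2}\ \Big(\prod_{i\in\mathcal I}t_i\Big)\det(Eu_i,Ev_i:i\in\mathcal I). \tag{16}$$

If $ESE^T$ is nonsingular, one of these determinants is nonzero. Its pairs span a section. ∎

Over $\mathbb R$ the theorem covers every real $H$ that is diagonalizable over $\mathbb C$.

## 3 Algorithms

Both algorithms assume the hypotheses of Theorem 6. The first one decides complex solvability without computing eigenvalues.

**Algorithm 1.**

1. Read rational $A,B,C,D$ and form $H$. Let $f$ be the squarefree part of its characteristic polynomial.
2. Compute a rational basis $b_i$ of $\ker f(H)$, and list all $b_i\wedge b_j$.
3. Put $\mathcal L(Y)=HY-YH^T$. Compute a rational basis $Y_l$ of $\{Y=Y^T:\mathcal L^3(Y)=0\}$, and add all $\mathcal L(Y_l)$ to the list.
4. Form a linear combination $S$ of the listed matrices, with independent uniform coefficients from $\{1,\dots,2n\}$.
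5. Answer "solvable" exactly when the leading $n\times n$ block of $S$ is nonsingular.

END Algorithm 1

The second one constructs a solution. It calls *linear matroid parity*: given pairs of vectors, find a largest family of pairs whose union is independent. This takes polynomially many field operations [9].

**Algorithm 2.**

1. Read $H$ and its elementary divisors over $\mathbb F$.
2. Take the union of bases of the eigenspaces of $H$ in $\mathbb F^N$, and list all pairs of these vectors.
3. For each elementary divisor $g$ of degree two, compute a basis $b_i$ of $\ker g(H)$. Add the pairs $(u,Hu)$ for $u=b_i$ and $u=b_i+b_j$.
4. Solve linear matroid parity for the first $n$ coordinates of the listed pairs.
5. If fewer than $n/2$ pairs are found, answer "unsolvable". Otherwise let $\binom{U_1}{U_2}$ have the chosen vectors as columns, and return $X=U_2U_1^{-1}$.

END Algorithm 2

**Theorem 7** *Assume the hypotheses of Theorem 6.*

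*(i) Algorithm 2 is correct and uses polynomially many operations in $\mathbb F$.*

*(ii) For rational data and $\mathbb F=\mathbb C$, Algorithm 1 runs in polynomial time. It never accepts an unsolvable equation, and it accepts a solvable one with probability at least $1/2$.*

**Proof.** (i) An invariant plane is spanned either by two eigenvectors, or by $u,Hu$ with $u\in\ker g(H)$ for an elementary divisor $g$ of degree two. The map $(u,v)\mapsto u\wedge v$ is bilinear and $u\mapsto u\wedge Hu$ is quadratic. So the pairs listed by Algorithm 2 generate $\mathcal S$, and each spans an invariant subspace. Theorem 6 and (16) prove (i).

(ii) The space $\ker f(H)$ is the sum of the eigenspaces, so step 2 accounts for the planes of the first kind. Let $V_\lambda$ be the generalized eigenspaces. On $V_\lambda\otimes V_\mu$ the operator $\mathcal L$ has the single eigenvalue $\lambda-\mu$. For $\lambda=\mu$ its cube vanishes, because the Jordan blocks have order at most two. Hence the symmetric matrices in $\ker\mathcal L^3$ are spanned by the matrices $uu^T$ with $u$ in some $V_\lambda$.

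Since $\mathcal L(uu^T)=Hu\wedge u$, the list spans $\mathcal S$ over $\mathbb C$. The determinant in step 5 is a polynomial of degree at most $n$ in the random coefficients. By Theorem 6 it is nonzero exactly when (1) is solvable. The Schwartz–Zippel lemma gives the probability bound. All steps are rational linear algebra of polynomial size. ∎

## 4 Numerical Examples

The following examples are computed exactly.

**Example 1.** Let $m=1$, $n=3$ and

$$A=-1,\quad B=(0\ \ 0\ \ 1),\quad C=\begin{pmatrix}-1\\0\\0\end{pmatrix},\quad D=\begin{pmatrix}0&1&1\\0&0&0\\0&0&1\end{pmatrix}.$$

The matrix $H$ has two Jordan blocks of order two, with eigenvalues $0$ and $1$. Their chains project to $(e_1,e_2)$ and $(e_1,e_3)$. After the extension to $n=4$, every projected invariant plane contains $e_1$. The leading blocks in Theorem 6 therefore have rank at most two, and there is no solution. Indeed,

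$$\mathcal R(x,y,z)=\big(x-x^2,\ \ y-xy-x,\ \ 1-x-xz\big).$$

The first entry forces $x\in\{0,1\}$. For $x=0$ the third entry is $1$, and for $x=1$ the second is $-1$. So the criterion is needed: degree at most two does not by itself imply solvability of (1), as it does for (8) over $\mathbb C$.

**Example 2.** Let $\mathbb F=\mathbb R$, $m=n=2$, $A=D=0$, $C=I$ and $B=\operatorname{diag}(1,b)$.

For $b=4$ the only real invariant planes are $\operatorname{span}\{e_1,e_3\}$ and $\operatorname{span}\{e_2,e_4\}$. Every $S\in\mathcal S$ has a zero leading block, so there is no real solution.

For $b=1$, step 3 of Algorithm 2 with the standard basis lists the pair $(e_1+e_4,\ e_3-e_2)$. Its projections are independent, and it gives

$$X=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

## References

[1] T. Azevedo-Perdicoúlis and G. Jank, Linear quadratic Nash games on positive linear systems, *European Journal of Control*, 11 (2005).

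[2] Z.-Z. Bai, X.-X. Guo and S.-F. Xu, Alternately linearized implicit iteration methods for the minimal nonnegative solutions of the nonsymmetric algebraic Riccati equations, *Numer. Linear Algebra Appl.*, 13 (2006), 655–674.

[3] H. Bart and L. Kroon, Factorization and job scheduling: a connection via companion based matrix functions, *Linear Algebra Appl.*, 248 (1996), 111–136.

[4] J. Bausch and T. Cubitt, The complexity of divisibility, *Linear Algebra Appl.*, 504 (2016), 64–107.

[5] D. A. Bini, B. Iannazzo and B. Meini, *Numerical Solution of Algebraic Riccati Equations*, SIAM, 2012.

[6] G. W. Cross and P. Lancaster, Square roots of complex matrices, *Linear and Multilinear Algebra*, 1 (1974), 289–293.

[7] J. Engwerda, *LQ Dynamic Optimization and Differential Games*, Wiley, 2005.

[8] G. Freiling, A survey of nonsymmetric Riccati equations, *Linear Algebra Appl.*, 351–352 (2002), 243–270.

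[9] H. N. Gabow and M. Stallmann, An augmenting path algorithm for linear matroid parity, *Combinatorica*, 6 (1986), 123–150.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[11] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[12] T. F. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.*, 38 (1985), 293–306.

[13] C.-H. Guo, Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices, *SIAM J. Matrix Anal. Appl.*, 23 (2001), 225–242.

[14] C.-H. Guo and A. J. Laub, On the iterative solution of a class of nonsymmetric algebraic Riccati equations, *SIAM J. Matrix Anal. Appl.*, 22 (2000), 376–391.

[15] N. J. Higham and H.-M. Kim, Numerical analysis of a quadratic matrix equation, *IMA J. Numer. Anal.*, 20 (2000), 499–519.

[16] I. Ivanov and N. Baeva, Algorithms for the Riccati equation with a nonsingular M-matrix, *Ann. Acad. Rom. Sci. Ser. Math. Appl.*, 15(1–2) (2023), doi:10.56082/annalsarscimath.2023.1-2.205.

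[17] P. Koiran, Hilbert's Nullstellensatz is in the polynomial hierarchy, *J. Complexity*, 12 (1996), 273–286.

[18] I. Krupnik, Decomposition of a monic matrix polynomial into a product of linear factors, *Linear Algebra Appl.*, 167 (1992), 239–242.

[19] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[20] L. Lovász, On determinants, matchings, and random algorithms, in *Fundamentals of Computation Theory*, Akademie-Verlag, 1979, 565–574.

[21] V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, *J. Symbolic Comput.*, 33 (2002), 701–733.
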